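\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\epsilon}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\re}{\operatorname{Re}}

\title{Two Delay Stages Suffice for Universal Dynamics in Large Inhibitory Networks with Noisy Edges}
\author{Claude}
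\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large network of neurons whose edges carry noisy chains of $l$ linear filters has an autonomous McKean-Vlasov limit. We determine when this limit can produce arbitrary dynamics, for a homogeneous population with a fixed error-function firing rate. If all edges are excitatory, almost every solution converges. If all are inhibitory and $l=1$, every solution converges. If all are inhibitory and $l\geq 2$, or if both signs are allowed, the model is universal. That is, given a smooth flow on a compact trapping region and a tolerance, one can choose a constant input and finitely many synapse types (weight, delay and noise level) so that, from an open set of initial states, a spectrogram of the mean activity is a pseudo-orbit of the flow for all time. The delays can be arbitrarily short, provided that the weights may be large. For two inhibitory stages this happens although the equilibrium is unique and has at most two eigenvalues with nonnegative real part. The finite stochastic network, started from a Gaussian state on an expander of sufficiently large degree, follows the flow in the same sense for a time exponential in the number of neurons.
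\end{abstract}

\section{Introduction}

In the classical theory of mean-field systems, one particle acts on another without any lag. A signal between neurons must travel down an axon and cross a synapse, and it arrives late, smoothed and corrupted by noise. Avitabile and MacLaurin \cite{AM} recently modelled this by giving each directed edge its own stochastic process, driven by the presynaptic neuron. In their application the process is a chain of $l$ noisy linear filters, as in the linear chain trick \cite{Smith}. The large size limit is then Gaussian, and its mean solves an autonomous equation. They treat the chain as the model itself, and they seek an autonomous limit so that its coherent activity can be studied by dynamical systems methods. They found oscillations numerically for $l=2$, and left the analysis of the dynamics open.

There is now a substantial theory of such limits, including for edges that depend on both endpoints \cite{Zhou,Ayi,FZ,CP}. The dynamics of neural mean-field equations is usually explored by bifurcation analysis; see \cite{THF,FV}, and \cite{KRS,BFKM} for recent work with gamma-distributed delays. Delays can generate oscillations and, in simulations, chaos \cite{RBH,PM}. There are also reasons to expect that one inhibitory population of rate neurons should behave simply. With a single delay chain it is a monotone cyclic feedback system, and obeys the Poincar\'e-Bendixson theorem of Mallet-Paret and Smith \cite{MPS}. Spreading the delays has often been found to simplify the dynamics \cite{TSE,Meyer}.

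The aim of this paper is to determine, for every chain length and every sign constraint, whether the delay chain model is dynamically simple. We remove the spatial structure, keep all neurons identical, and fix the firing rate function. Apart from a constant input, the only freedom is a finite list of synapse types. The answer (Theorem \ref{thm:main}) is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Synapses & $l=1$ & $l\geq 2$\\
\hline
Excitatory & almost every solution converges & almost every solution converges\\
Inhibitory & every solution converges & universal\\
Both signs allowed & universal & universal\\
\hline
\end{tabular}
\end{center}
Here `universal' means that the powers of the mean activity in $d$ frequency bands can be made to follow, approximately and for all time, any prescribed differential equation on a trapping region in $(0,\infty)^d$. We also prove that this behavior persists in the finite network for exponentially long times, even on expanders of large but bounded degree (Theorem \ref{thm:finite}).

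The closest earlier results are realization theorems with much more freedom in the model. Smale \cite{Smale} embedded arbitrary flows in competitive systems by designing the nonlinearity. Rybakowski \cite{Ryb} realized vector fields, and Choi and LeBlanc \cite{CL} realized normal forms, in delay equations with a designed nonlinearity and many critical eigenvalues. Funahashi and Nakamura \cite{FN} and Kozlov and Vakulenko \cite{KV} design a full interaction matrix between distinct units. Stelzer, Yanchuk and their coauthors \cite{SY,Stelzer} emulate networks with a single delayed neuron, whose feedback is modulated externally in time. To our knowledge, universality was not known for an autonomous inhibitory population with a fixed firing rate and a fixed chain length.

The main difficulty is the inhibitory case with $l=2$. Here the linearization never has more than two critical eigenvalues (Proposition \ref{prop:two}), so one cannot unfold a highly degenerate equilibrium. We use a different mechanism. A few fast synapse types sustain a rhythm. Slower synapses pick up a faint ripple of this rhythm, and feed it back. We prove that the net effect of such a synapse on the mean activity can have either sign, and that the sign is selected by its noise level. An oscillating inhibitory network can therefore imitate a network with both signs. The idea that a fast oscillation alters an effective nonlinearity is familiar as dither in control theory \cite{ZS}. In our setting the oscillation is self-generated, and its response to the synapse is what reverses the sign.

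These are existence results. The construction uses strong coupling, high frequencies, small amplitudes and finely tuned parameters, and we do not claim that these are physiological. It gives approximation on a trapping region, and not a conjugacy or a description of the global attractor. It tunes the noise levels as well as the delays, and we do not know whether a common noise level would suffice.

In Section \ref{sec:model} we describe the model, and in Section \ref{sec:main} we state the main results. Section \ref{sec:app} applies them to multistability and chaos. Section \ref{sec:outline} reduces universality to four lemmas. These lemmas and the remaining results are proved in Section \ref{sec:details}.

\subsection{Notation}
We write $\N_n=\{1,\ldots,n\}$, $D=d/dt$, and $\Phi$ for the standard normal distribution function. A polynomial or matrix is \emph{stable} if its roots or eigenvalues have negative real part. The average of a periodic function is $\langle\cdot\rangle$.

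Let $\psi_t$ be the flow of a smooth vector field. A \emph{trap} is a pair $(L,T)$, with $L$ nonempty and compact and $T>0$, such that solutions starting in $L$ exist on $[0,T]$ and $\psi_T(L)\subset\operatorname{int}L$. Its forward orbit $L^+=\bigcup_{0\leq t\leq T}\psi_t(L)$ is compact and forward invariant.

\section{Model Outline}\label{sec:model}

We study the model of \cite[Section 4.2]{AM}, with the parameters of an edge determined by a type rather than by the positions of its endpoints. There are $n$ neurons and $m$ types. Type $i$ has a weight $w_i\neq0$, a time constant $\tau_i>0$ and a noise intensity $\sigma_i>0$. It is inhibitory if $w_i<0$, and its mean delay is $l\tau_i$. For $j,k\in\N_n$, $i\in\N_m$ and $r\in\N_l$,
\begin{align}
du^j_t&=\bigg(-u^j_t+I+\sum_{i\in\N_m}w_i\sum_{k\in\N_n}\sA_i^{jk}f\big(z^{jkl}_{i,t}\big)\bigg)dt+\sigma_0\,dW^j_t,\label{eq:node}\\
dz^{jkr}_{i,t}&=\tau_i^{-1}\big(z^{jk(r-1)}_{i,t}-z^{jkr}_{i,t}\big)dt+\sigma_i\,dW^{jkr}_{i,t},\qquad z^{jk0}_{i,t}=u^k_t.\label{eq:edge}
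\end{align}
The Brownian motions are independent, $I$ is a constant, and $f(z)=\Phi(\alpha(z-\theta))$. The numbers $\alpha>0$, $\theta\in\R$ and $\sigma_0\geq0$ are arbitrary, and are fixed throughout. The nonnegative matrix $\sA_i$ records which edges $k\mapsto j$ carry a synapse of type $i$. For a small $\kappa\in(0,1)$, we require the following of the connectivity.

\begin{hypothesis}\label{hyp:graph}
For each $i\in\N_m$:
\begin{itemize}
\item[(i)] the entries of $\sA_i$ are at most $\kappa$, the row sums lie in $[1-\kappa,1+\kappa]$, and the column sums are at most $3$;
\item[(ii)] the matrix $(\mathrm{Id}-n^{-1}\mathbf 1\mathbf 1^T)\sA_i$ has Euclidean operator norm at most $\kappa$.
\end{itemize}
\end{hypothesis}

\begin{remark}
Let $p_i=|w_i|/\sum_{i'}|w_{i'}|$ and $0\leq q<1$. Give each ordered pair, independently, a synapse of type $i$ with probability $p_in^{-q}$, and set $\sA_i^{jk}=(p_in^{1-q})^{-1}$ on these synapses. All synapses then have the same absolute strength. By the scalar and matrix Bernstein inequalities \cite{Tropp}, Hypothesis \ref{hyp:graph} holds with probability tending to one. It also holds for normalized adjacency matrices of regular graphs of a fixed degree $d_0\geq9\kappa^{-2}$ whose nontrivial eigenvalues have modulus at most $3\sqrt{d_0}$. Most large regular graphs have this property \cite{Friedman}.
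\end{remark}

Let $(\tilde u^j_t,\tilde z^{jkr}_{i,t})$ be the stationary solution of \eqref{eq:node}-\eqref{eq:edge} with $I$ and all the weights set to zero. It is a centered Gaussian process. As in \cite{AM}, we start with the variance in equilibrium.

\begin{hypothesis}\label{hyp:init}
For a deterministic $\xi=(u,(z^r_i))\in\R^{1+ml}$, it holds that $u^j_0=u+\tilde u^j_0$ and $z^{jkr}_{i,0}=z^r_i+\tilde z^{jkr}_{i,0}$.
\end{hypothesis}

Writing $V_i$ for the variance of $\tilde z^{jkl}_{i,t}$, the mean firing rate of type $i$ is
\[
S_i(z)=\mathbb E\big[f(z+\tilde z^{jkl}_{i,t})\big]=\Phi\big(g_i(z-\theta)\big),\qquad g_i=\alpha(1+\alpha^2V_i)^{-1/2}.
\]
The mean-field equation is
\begin{equation}\label{eq:MF}
\dot u=-u+I+\sum_{i\in\N_m}w_iS_i(z_i^l),\qquad \tau_i\dot z_i^r=z_i^{r-1}-z_i^r,\qquad z_i^0=u.
\end{equation}
By linearity,
\begin{equation}\label{eq:split}
\tilde z^{jkl}_{i,t}=\zeta^k_{i,t}+\zeta^{jk}_{i,t}.
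\end{equation}
Here $\zeta^k_i$ is the convolution of $\tilde u^k$ with a gamma density, so its variance is at most $\sigma_0^2/2$. The term $\zeta^{jk}_i$ is generated by the noise on the edge, and its variance is a positive multiple of $\sigma_i^2$. Hence, whatever the value of $\tau_i$, we can obtain any gain
\begin{equation}\label{eq:gains}
0<g_i<g_*:=\alpha(1+\alpha^2\sigma_0^2/2)^{-1/2}
\end{equation}
by choosing $\sigma_i>0$.

\section{Main Results}\label{sec:main}

We first specify how the activity is observed. Fix $\chi\in C_c^\infty((0,1))$ with integral one. A \emph{spectrogram} of a scalar signal $y$ is the $\R^d$-valued function with components
\begin{equation}\label{eq:spec}
\sx_a(t)=\bigg|C_*\int_0^1\chi(s)e^{-\ii\nu_a\Lambda s}\big(y(t+\Lambda s)-y_*\big)ds\bigg|^2,\qquad a\in\N_d.
\end{equation}
The frequencies $\nu_a$, the window length $\Lambda>0$, the gain $C_*$ and the baseline $y_*$ are constants. A spectrogram of an affine function of $y$ is again a spectrogram of $y$. If $y$ is the output of an autonomous differential equation, then $\sx(t)$ is a function of the state at time $t$. We call any $\R^d$-valued function of the state a \emph{readout}.

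\begin{definition}\label{def:real}
A \emph{target} consists of a smooth compactly supported vector field $X$ on $\R^d$ with flow $\varphi_t$, a trap $(K,T)$ for $X$ with $K^+\subset(0,\infty)^d$, and a tolerance $\eta>0$. A differential equation with flow $\psi_t$ and readout $\sx$ \emph{realizes} the target if it has a trap $(L,T)$, and there are continuous maps $\pi:L\to K$ and $\iota:K\to L$ with $\pi\circ\iota=\mathrm{id}$, such that
\begin{equation}\label{eq:real}
\sup_{\xi\in L}\ \sup_{0\leq t\leq T}\big|\sx(\psi_t\xi)-\varphi_t(\pi\xi)\big|<\eta.
\end{equation}
\end{definition}

Since $L$ is a trap, this is a statement about all positive times. For $\xi\in L$, the points $x_p=\pi(\psi_{pT}\xi)\in K$ satisfy
\begin{equation}\label{eq:pseudo}
|\sx(pT+t)-\varphi_t(x_p)|<\eta\quad(0\leq t\leq T),\qquad |x_{p+1}-\varphi_T(x_p)|<2\eta,
\end{equation}
for all integers $p\geq0$. Every $x_0\in K$ occurs. The positivity of $K^+$ can be arranged by a translation. Every smooth flow on a closed manifold gives targets, with $T$ and $\eta$ arbitrary: embed the manifold, make it attracting, and let $K$ be a tubular neighborhood.

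\begin{theorem}\label{thm:main}
Fix $l\geq1$.
\begin{itemize}
\item[(i)] Let $l\geq2$. For every target and every $\bar\tau>0$, there exist $m$ and a nonempty open set of parameters $(I,(w_i,\tau_i,\sigma_i)_{i\in\N_m})$, with $w_i<0$ and $l\tau_i<\bar\tau$ for all $i$, for which \eqref{eq:MF} realizes the target. The readout is a spectrogram of $u$ with $\Lambda<\bar\tau$.
\item[(ii)] For $l=1$ the same holds if weights of both signs are allowed.
\item[(iii)] If $l=1$ and all $w_i<0$, then \eqref{eq:MF} has a globally asymptotically stable equilibrium. If all $w_i>0$, then for any $l$ almost every solution converges to an equilibrium. There is a target that no equation of either kind realizes through a spectrogram of $u$.
\end{itemize}
\end{theorem}

For two stages, the complexity in part (i) cannot be seen in the linearization at the equilibrium.

\begin{proposition}\label{prop:two}
If all $w_i<0$, then \eqref{eq:MF} has exactly one equilibrium. If also $l=2$, then its Jacobian has either no eigenvalue, or exactly one non-real conjugate pair of simple eigenvalues, in the closed right half-plane.
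\end{proposition}

Our second theorem concerns the stochastic network. Its proof is direct, and does not use the convergence theorem of \cite{AM}.

\begin{theorem}\label{thm:finite}
Suppose that \eqref{eq:MF} realizes a target through a spectrogram of $u$, with trap $(L,T)$ and map $\pi$. There exist $\kappa,c,C>0$ such that the following holds for every $n$. Assume Hypothesis \ref{hyp:graph}, and Hypothesis \ref{hyp:init} with $\xi\in L$. Let $\sx^n$ be the same spectrogram, applied to $n^{-1}\sum_ju^j_t$. Then with probability at least $1-Ce^{-cn}$ there are points $x_p\in K$, with $x_0=\pi\xi$, such that
\[
|\sx^n(pT+t)-\varphi_t(x_p)|<\eta\qquad\text{for all }0\leq t\leq T\text{ and all integers }0\leq p\leq e^{cn}.
\]
\end{theorem}

\section{Application}\label{sec:app}

Although Definition \ref{def:real} is approximate, it has exact consequences for the mean-field equation.

\begin{corollary}
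Let $l\geq2$, $\bar\tau>0$ and $N\geq1$. Each of the following holds, for some $m$, on a nonempty open set of parameters with all $w_i<0$ and all $l\tau_i<\bar\tau$.
\begin{itemize}
\item[(i)] Equation \eqref{eq:MF} has $N$ traps with pairwise disjoint forward orbits.
\item[(ii)] Equation \eqref{eq:MF} has positive topological entropy on a compact forward invariant set.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Let $K$ be the union of $N$ balls $K_a$, each of which is contracted towards its center by the flow. Let $2\eta$ be smaller than their mutual distances. The sets $\pi^{-1}(K_a)$ are nonempty, compact and relatively open in $L$, so they are traps by \eqref{eq:pseudo}. On the forward orbit of $\pi^{-1}(K_a)$ the readout stays within $\eta$ of $K_a$. These orbits are therefore disjoint.

(ii) We use the stretching argument for topological horseshoes \cite{KY}. Let $H$ be Smale's horseshoe embedding of a closed disc $\mathbb D$ into its interior. Thus the square $Q=[0,1]^2\subset\operatorname{int}\mathbb D$ contains disjoint closed vertical strips $Q_0,Q_1$ such that $H(Q_b)\subset\R\times(0,1)$, with one vertical side of $Q_b$ mapped strictly to the left of $Q$ and the other strictly to the right. Let $X$ be an inward pointing suspension of $H$ on a solid torus $K\cong(\R/\mathbb Z)\times\mathbb D$ in $(0,\infty)^3$, whose angle increases at unit speed. Take $T=1$ and $\eta$ small.

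By \eqref{eq:pseudo}, $\sx(s+t)=\varphi_t(\sx(s))+O(\eta)$ for all $s\geq0$ and $t\leq2$. Consider initial states on the image under $\iota$ of a horizontal segment in $\{0\}\times\mathbb D$ that passes through the middle of $Q$ and extends beyond both sides. Let $\vartheta(t)$ be the lifted angle of $\sx(t)$, with $\vartheta(0)=O(\eta)$. The function $t\mapsto\int_t^{t+1}\vartheta$ has derivative $1+O(\eta)$. For $p\geq1$ let $t_p$ be the time at which it equals $p+1/2$, and put $t_0=0$. The disc coordinate $y_p$ of $\sx(t_p)$ depends continuously on the initial state, and
\[
t_{p+1}-t_p=1+O(\eta),\qquad y_{p+1}=H(y_p)+O(\eta).
\]
Suppose that $y_p$ crosses $Q$ from side to side along an arc of initial states. For either $b\in\{0,1\}$ there is a subarc on which $y_p$ crosses $Q_b$, and a further subarc on which $y_{p+1}$ crosses $Q$. By intersecting nested arcs, every itinerary $(b_p)\in\{0,1\}^{\N}$ occurs.

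The readout is uniformly continuous on $L^+$. If two of these solutions stay within a sufficiently small fixed distance up to time $2p+2$, then their $t_0,\ldots,t_p$ and $y_0,\ldots,y_p$ are close, so their first $p$ symbols agree. There are thus at least $2^p$ separated orbit segments of length $2p+2$, and the entropy on $L^+$ is positive.
\end{proof}

\section{Proof Outline}\label{sec:outline}

Fix a target and $\bar\tau>0$. We pass the target along a sequence of equations, each closer to \eqref{eq:MF} than the one before. The window length and the frequencies of the spectrogram are chosen in the first step and never change.

\begin{lemma}\label{lem:scalar}
There is a real monic polynomial $P$, of degree at least two, such that the scalar equation $P(D)y=y^2$ realizes the target through a spectrogram of $y$ with $\Lambda<\bar\tau$.
\end{lemma}

Next we obtain this equation from delay chains of both signs, driven by an instantaneous neuron:
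\begin{equation}\label{eq:signed}
\tau_i\dot z^r_i=z_i^{r-1}-z_i^r,\qquad z_i^0=y(z):=\sum_{i'\in\N_m}\frac{k_{i'}}{\gamma_{i'}}\big(e^{\gamma_{i'}z^l_{i'}}-1\big).
\end{equation}
The sign of $k_i$ will later be tied to the value of $\gamma_i\tau_i^{-l}$, so we allow for this constraint.

\begin{lemma}\label{lem:signed}
Let $l\geq1$, and let $R_+,R_-$ be nonempty open subsets of $(0,\infty)$. The target is realized, through a spectrogram of $y$, by a system \eqref{eq:signed} with $k_i\neq0$, $0<l\tau_i<\bar\tau$ and $\gamma_i\tau_i^{-l}\in R_{\operatorname{sgn}k_i}$ for every $i$.
\end{lemma}

The rhythm is generated by two further inhibitory types. We call the system
\begin{equation}\label{eq:pace}
\dot u=J-\sum_{i=1}^2F_i(z_i^l),\qquad\hat\tau_i\dot z_i^r=z_i^{r-1}-z_i^r,\quad z_i^0=u,\qquad F_i(z)=\frac{\hat k_i}{\hat\gamma_i}\big(e^{\hat\gamma_iz}-1\big),
\end{equation}
with $\hat k_i,\hat\gamma_i,\hat\tau_i>0$, the \emph{pacemaker}. Write it as $\dot v=B(v)$. Let $e_u$ be the unit vector in the $u$ direction, and let $B_\delta(v)=B(v)-\delta u\,e_u$ be the pacemaker with a small leak.

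\begin{lemma}\label{lem:rhythm}
Let $l\geq2$. The parameters in \eqref{eq:pace} can be chosen so that the following hold.
\begin{itemize}
\item[(i)] $B$ has a hyperbolic stable periodic orbit, which therefore persists for $B_\delta$ with $\delta$ small. Near this orbit there are functions $\Psi_0,\ldots,\Psi_{l+1}$, smooth in $(v,\delta)$ and with zero mean on the periodic orbit of $B_\delta$, such that
\[
\Psi_0=u-\bar u_\delta,\qquad B_\delta\cdot\nabla\Psi_r=\Psi_{r-1},
\]
where $\bar u_\delta$ is the mean of $u$ on that orbit.
\item[(ii)] Let $\Gamma=-\partial_u\Psi_1$. At $\delta=0$, the average over the periodic orbit
\[
c(\rho)=\big\langle\Gamma\,e^{\rho\Psi_l}\big\rangle
\]
satisfies $c(0)\neq0$, and takes both signs on $(0,\infty)$.
\end{itemize}
\end{lemma}

The function $\Gamma$ is the sensitivity of the mean activity to an input at a given phase. The function $\Psi_l$ is the shape of the ripple at the end of a slow chain. The effective weight of a slow synapse turns out to be its actual weight multiplied by a value of $c$, and this leads to the next lemma.

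\begin{lemma}\label{lem:exp}
Let $l\geq1$. The target is realized, through a spectrogram of $u$, by a system
\begin{equation}\label{eq:exp}
\dot u=-u+J+\sum_iW_ie^{\gamma_iz_i^l},\qquad\tau_i\dot z_i^r=z_i^{r-1}-z_i^r,\qquad z_i^0=u,
\end{equation}
with $W_i\neq0$, $\gamma_i>0$ and $0<l\tau_i<\bar\tau$. If $l\geq2$, one can take all $W_i<0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and (ii)]
We find \eqref{eq:exp} in the low firing rate regime of \eqref{eq:MF}. Choose $M$ so large that $g_i:=\sqrt{\gamma_i/M}<g_*$ for all $i$. By \eqref{eq:gains} there are noise levels $\sigma_i>0$ that give these gains. For large $b$, set
\[
w_i=\frac{MW_i}{b\,\Phi(-g_ib)},\qquad I=\theta-b+\frac{MJ}{b},
\]
and write each variable of \eqref{eq:MF} as $\theta-b+MZ/b$. The Gaussian tail asymptotics give
\[
\frac{\Phi\big(g_i(-b+MZ/b)\big)}{\Phi(-g_ib)}\longrightarrow e^{g_i^2MZ}=e^{\gamma_iZ}\qquad\text{as }b\to\infty,
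\]
locally uniformly in $Z$. In the new variables, the vector field \eqref{eq:MF} therefore converges locally uniformly to \eqref{eq:exp}. Realization is preserved by small perturbations (Remark \ref{rem:slave}(a)). Hence \eqref{eq:MF} realizes the target for large $b$, and for all nearby parameters. The weights $w_i$ have the signs of the $W_i$.
\end{proof}

\section{Proof Details}\label{sec:details}

Subsection \ref{sec:pert} contains the perturbation arguments that we use at every step. Subsections \ref{sec:scalar}-\ref{sec:slow} prove the four lemmas. Subsection \ref{sec:conv} treats the convergent cases, and Subsection \ref{sec:finite} treats the finite network.

\subsection{Persistence of Realization}\label{sec:pert}

All limits in this subsection are as $\ep\to0$. They are uniform in the initial condition and on bounded time intervals.

\begin{lemma}\label{lem:transfer}
Suppose that an equation with state $\xi$, flow $\psi_t$ and readout $\sx$ realizes the target with trap $(L,T)$. Consider autonomous equations with readouts $\sx_\ep$, whose state is $(\xi,v)$ in coordinates that may depend on $\ep$. Let $V$ be nonempty and compact. Suppose that for small $\ep$ the solutions starting in $L\times V$ exist on $[0,T]$, and that
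\[
\xi_\ep(T)-\psi_T\xi_\ep(0)\to0,\qquad v_\ep(T)\in\operatorname{int}V,\qquad\sup_{t\leq T}\big|\sx_\ep(t)-\sx(\psi_t\xi_\ep(0))\big|\to0.
\]
Then these equations realize the target for small $\ep$.
\end{lemma}

\begin{proof}
Since $\psi_T(L)$ is a compact subset of $\operatorname{int}L$, the pair $(L\times V,T)$ is a trap for small $\ep$. Use the maps $(\xi,v)\mapsto\pi\xi$ and $x\mapsto(\iota x,v_0)$, for any $v_0\in V$. The strict inequality \eqref{eq:real} persists.
\end{proof}

Suppose that $\sx_\ep$ and $\sx$ are the same spectrogram, applied to outputs $y_\ep$ and $y$. Integration by parts in \eqref{eq:spec} shows that the readouts converge whenever
\begin{equation}\label{eq:weak}
y_\ep-y=\sum_{r=0}^{r_0}D^rh_{r,\ep}\qquad\text{with }r_0\text{ fixed and each }h_{r,\ep}\to0.
\end{equation}

The next lemma is a version of the classical averaging principle \cite{SVM}.

\begin{lemma}\label{lem:avg}
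Let $(L,T)$ be a trap for a smooth vector field $\bar Y$, and let $L'$ be a compact neighborhood of $L^+$. Let $\varpi$ be a probability measure on a compact metric space $V$. Let $Y$ be continuous on $L'\times V$ and uniformly Lipschitz in its first argument, with $\int Y(\xi,v)\varpi(dv)=\bar Y(\xi)$. Suppose that solutions $(\xi_\ep,v_\ep)$ start in $L\times V$, and that until $\xi_\ep$ leaves $L'$,
\begin{equation}\label{eq:equi}
\dot\xi_\ep=Y(\xi_\ep,v_\ep)+o(1),\qquad v_\ep\in V,\qquad\int_0^tg(v_\ep)ds=t\int g\,d\varpi+o(1)
\end{equation}
for each $g\in C(V)$. Let $\bar\xi$ solve $\dot{\bar\xi}=\bar Y(\bar\xi)$ with $\bar\xi(0)=\xi_\ep(0)$. Then $\xi_\ep-\bar\xi\to0$, and for each $g\in C(L'\times V)$,
\begin{equation}\label{eq:obs}
\int_0^t\bigg(g(\xi_\ep,v_\ep)-\int g(\bar\xi,v)\varpi(dv)\bigg)ds\to0.
\end{equation}
\end{lemma}

\begin{proof}
The curves $\bar\xi$ are uniformly Lipschitz in time. To any given accuracy, they can be approximated by step functions with a bounded number of steps and values in a fixed finite set. Hence \eqref{eq:equi} implies \eqref{eq:obs} with $g(\bar\xi,v_\ep)$ in place of $g(\xi_\ep,v_\ep)$, up to the exit time from $L'$. Taking $g=Y$ gives
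\[
|\xi_\ep(t)-\bar\xi(t)|\leq C\int_0^t|\xi_\ep-\bar\xi|ds+o(1).
\]
By Gronwall's inequality $\xi_\ep-\bar\xi\to0$, so no exit occurs in bounded time. Now \eqref{eq:obs} follows from the uniform continuity of $g$.
\end{proof}

\begin{remark}\label{rem:slave}
Two special cases recur.

(a) If $v$ is absent, the two lemmas show that realization, with a continuous readout or a spectrogram, persists under perturbations of the vector field that are uniformly small on $L'$.

(b) We say that $v$ is \emph{slaved} if, for some norm given by an inner product,
\[
\ep D|v|^2\leq-c|v|^2+o(1)\qquad\text{on }L'\times V,
\]
where $c>0$ and $V$ is a closed ball about the origin. Then $v_\ep$ stays in $V$, and $|v_\ep(t)|^2\leq e^{-ct/\ep}|v_\ep(0)|^2+o(1)$. The conditions on $v_\ep$ in both lemmas follow, with $\varpi=\delta_0$. In particular $v$ is slaved if $\ep\dot v=\mathsf Hv+o(1)$ for a stable matrix $\mathsf H$.
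\end{remark}

\subsection{A Scalar Equation with One Quadratic Term}\label{sec:scalar}

We prove Lemma \ref{lem:scalar} in three steps. The first uses hidden units, as in \cite{FN,KV}, and the density argument of \cite{LLPS}. The other two give each unit its own frequency in a common signal, an idea that appears in \cite{HI}.

\emph{Step 1: population equations.} We claim that the target is realized, with readout $(r_1,\ldots,r_d)$, by a system on $(0,\infty)^N$ of the form
\begin{equation}\label{eq:LV}
\dot r_j=r_j\bigg(\mu_j+\sum_{k\neq j}M_{jk}r_k+\frac{\beta_j}{(1+r_j)^2}\bigg),\qquad\beta_j>0.
\end{equation}
Let $Q\subset(0,\infty)^d$ be a compact box containing $K^+$ in its interior. Consider the functions $\ell^{-1/2}$, where $\ell$ is affine and $\ell(Q)\subset(0,1)$. Their span is dense in $C(Q)$. Indeed its closure contains all the $p$-derivatives of $(1/2+p\cdot x)^{-1/2}$ at $p=0$, and these are nonzero multiples of the monomials.

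We can therefore choose such affine functions $\ell_{d+1},\ldots,\ell_N$, and constants $\mu_j,M_{jk}$, so that the vector field
\[
\tilde X_j(x)=x_j\bigg(\mu_j+\sum_{k>d}M_{jk}r_k^*(x)+\frac1{(1+x_j)^2}\bigg),\qquad r_k^*=\ell_k^{-1/2}-1>0,
\]
is as close to $X$ on $Q$ as we like. The field $X$ realizes its own target with the identity readout, and so $\tilde X$ does too. Now replace $r_k^*(x)$ by a variable $r_k$ that solves
\[
\ep\dot r_k=r_k\big((1+r_k)^{-2}-\ell_k(x)\big).
\]
The resulting system has the form \eqref{eq:LV}. The bracket is decreasing in $r_k$, with nonzero derivative, and vanishes at $r_k^*(x)$. Hence $v=(r_k-r_k^*(x))_{k>d}$ is slaved on a small ball, and the claim follows for small $\ep$.

\emph{Step 2: three-wave equations.} Let $\omega_j=10^j$ for $j\in\N_N$. Let $\cW_+$ consist of the numbers $\omega_j$, $\omega_j+\omega_k$ ($j\leq k$) and $3\omega_j$, and put $\cW=\cW_+\cup(-\cW_+)$. We claim that the target is realized, with readout $(|b_{\omega_j}|^2)_{j\leq d}$, by a system
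\begin{equation}\label{eq:wave}
\dot b_\omega=\lambda_\omega b_\omega+c_\omega\sum_{\omega',\omega''\in\cW:\ \omega'+\omega''=\omega}b_{\omega'}b_{\omega''},\qquad\omega\in\cW.
\end{equation}
Here $b_{-\omega}$, $\lambda_{-\omega}$ and $c_{-\omega}$ are the complex conjugates of $b_\omega$, $\lambda_\omega$ and $c_\omega$.

Comparing decimal digits, the sum of two elements of $\cW_+$ lies in $\cW_+$ only for the pairs $\{\omega_j,\omega_k\}$ and $\{\omega_j,2\omega_j\}$. Write $a_j$, $b_{jk}=b_{kj}$ and $h_j$ for the amplitudes at $\omega_j$, $\omega_j+\omega_k$ and $3\omega_j$. The following system then has the form \eqref{eq:wave}:
\begin{align*}
\dot a_j&=\tfrac12(\mu_j+\beta_j)a_j+2c_j\Big(\sum_kb_{jk}\bar a_k+h_j\bar b_{jj}\Big),&\ep\dot b_{jk}&=-b_{jk}+\beta_{jk}a_ja_k\quad(j\neq k),\\
\ep\dot b_{jj}&=-b_{jj}-\tfrac12\big(a_j^2+2h_j\bar a_j\big),&\ep\dot h_j&=-h_j+a_jb_{jj}.
\end{align*}
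Take $c_j=\beta_j(1+\ii j)$. Any two of these numbers are linearly independent over $\R$. We can therefore choose $\beta_{jk}=\beta_{kj}\in\mathbb C$ such that $4\re(c_j\beta_{jk})=M_{jk}$ for all $j\neq k$.

For fixed $a$, the equations for $(b,h)$ are affine, and their linear part is $-\mathrm{Id}$ plus a skew-Hermitian matrix. The deviation of $(b,h)$ from its equilibrium is therefore slaved. With $r_j=|a_j|^2$, the equilibrium is
\[
b_{jk}=\beta_{jk}a_ja_k\quad(j\neq k),\qquad b_{jj}=-\frac{a_j^2}{2(1+r_j)},\qquad h_j=a_jb_{jj}.
\]
It satisfies $b_{jj}\bar a_j+h_j\bar b_{jj}=\frac14a_j\big((1+r_j)^{-2}-1\big)$. In the limiting equation for $a$, the variables $r_j$ thus solve \eqref{eq:LV}. If $L$ is the trap from Step 1, this limiting equation realizes the target with the trap $\{a:(|a_j|^2)_j\in L\}$; for $\iota$ we take positive square roots. The claim follows for small $\ep$. We now fix the system \eqref{eq:wave}.

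\emph{Step 3: one signal.} Let $Q_0(s)=\prod_{\omega\in\cW}(s-\ii\omega)$. We first show that, after a small change in the $c_\omega$, there is a real stable polynomial $H$ with
\begin{equation}\label{eq:residue}
c_\omega=\frac1{Q_0'(\ii\omega)H(\ii\omega)},\qquad\omega\in\cW.
\end{equation}
Such a change is harmless by Remark \ref{rem:slave}(a). For complex numbers $\zeta_\omega$ with positive real part, and $\delta>0$, the polynomial
\[
H(s)=\delta^{-4}\prod_{\omega\in\cW_+}(s-\ii\omega+\delta\zeta_\omega)^4(s+\ii\omega+\delta\bar\zeta_\omega)^4
\]
is real and stable. As $\delta\to0$, $H(\ii\omega)$ converges to $\zeta_\omega^4$ times a positive constant that does not depend on $\zeta$. Every nonzero complex number has a fourth root with positive real part. Hence the vectors $(c_\omega)_{\omega\in\cW_+}$ of the form \eqref{eq:residue} are dense.

Put $s_\omega=\ii\omega+\ep\lambda_\omega$, $Q_\ep(s)=\prod_\omega(s-s_\omega)$ and $P_\ep=HQ_\ep$. Consider the real equation
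\begin{equation}\label{eq:scalareps}
P_\ep(\ep D)y=\ep y^2.
\end{equation}
Let $L_\omega(s)=P_\ep(s)/\big(P_\ep'(s_\omega)(s-s_\omega)\big)$. Together with the polynomials $s^rQ_\ep$, for $0\leq r<\deg H$, these form a basis of the polynomials of degree less than $\deg P_\ep$. We may therefore use the coordinates
\[
y_\omega=L_\omega(\ep D)y,\qquad v_r=(\ep D)^rQ_\ep(\ep D)y.
\]
The polynomial $1-\sum_\omega L_\omega$ is divisible by $Q_\ep$. Hence $y=\sum_\omega y_\omega+\ell_\ep(v)$, where the linear form $\ell_\ep$ converges as $\ep\to0$. With $b_\omega=e^{-\ii\omega t/\ep}y_\omega$, equation \eqref{eq:scalareps} becomes
\[
\dot b_\omega=\lambda_\omega b_\omega+\frac{e^{-\ii\omega t/\ep}}{P_\ep'(s_\omega)}\,y^2,\qquad H(\ep D)v_0=\ep y^2.
\]
Here $v$ is slaved, and $1/P'_\ep(s_\omega)\to c_\omega$. Apply Lemma \ref{lem:avg} with the fast variable $(t/\ep\bmod2\pi,\,v)$, taking $\varpi$ to be the product of the uniform measure and $\delta_0$. It shows that $b$ converges to the solution $b^0$ of \eqref{eq:wave}. We restrict to $T/\ep\in2\pi\N$, so that $y_\omega(T)=b_\omega(T)$.

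Fix $\Lambda<\bar\tau$ so small that \eqref{eq:wave} still realizes the target with the readout
\[
\bigg|\int_0^1\chi(s)\,b^0_{\omega_a}(t+\Lambda s)ds\bigg|^2,\qquad a\in\N_d.
\]
The spectrogram of $y$ with $C_*=1$, $y_*=0$ and $\nu_a=\omega_a/\ep$ converges to this readout. Indeed $v\to0$ in $L^1$ on bounded intervals. Once $b$ is replaced by $b^0$, each frequency $\omega\neq\omega_a$ contributes $O(\ep)$, by integration by parts. By Lemma \ref{lem:transfer}, equation \eqref{eq:scalareps} realizes the target for some $\ep>0$. Dividing by the leading coefficient and rescaling $y$ completes the proof of Lemma \ref{lem:scalar}. \qed

\subsection{Delay Chains of Both Signs}\label{sec:signed}

To prove Lemma \ref{lem:signed}, we first give the linearization of \eqref{eq:signed} a zero eigenvalue of high multiplicity.

\begin{lemma}\label{lem:poles}
For all $l,N\geq1$ there exist $m\geq N$, distinct $\tau_1,\ldots,\tau_m\in(0,1]$, and nonzero real $k_i^*$, such that $1-\sum_ik_i^*(1+\tau_is)^{-l}$ has a zero of order exactly $N$ at the origin, and no other zero in $\re s\geq-1/2$.
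\end{lemma}

\begin{proof}
We work in the supremum norm on $\{\re s\geq-1/2\}$. Let $\mathcal G$ be the real span of the functions $(s+\lambda)^{-l}$, $\lambda\geq1$. Differentiating in $\lambda$, and integrating in $\lambda$ up to infinity, shows that its closure contains $(s+\lambda)^{-r}$ for all $r\geq1$. The closure thus contains $G_*(s)=1-(s/(1+s))^N$.

The first $N$ Taylor coefficients at the origin are continuous functionals on this closure. They map $\mathcal G$ onto $\R^N$, by the Vandermonde determinant. We can therefore correct a good approximation of $G_*$ to obtain $G\in\mathcal G$ with $\|G-G_*\|<1$ and $G-G_*=O(s^N)$.

The function $h=(G-G_*)(1+s)^Ns^{-N}$ is holomorphic in the half-plane and vanishes at infinity. On the boundary line $|s|=|1+s|$, so $|h|<1$ throughout by the maximum principle. Hence $1-G=(s/(1+s))^N(1-h)$ has the required zeros.

Write $G=\sum_{i\leq m}k_i^*(1+\tau_is)^{-l}$, with distinct $\tau_i$ and nonzero $k_i^*$. Then $\sum_ik_i^*=1$ and $\sum_ik_i^*\tau_i^p=0$ for $1\leq p<N$. The Vandermonde determinant now forces $m\geq N$.
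\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:signed}]
Let $P$ be given by Lemma \ref{lem:scalar}, let $N$ be its degree, and apply Lemma \ref{lem:poles}. Since $R_\pm$ are open, we can choose $\gamma_i$ such that $\gamma_i\tau_i^{-l}\in R_{\operatorname{sgn}k_i^*}$ and $\sum_ik_i^*\gamma_i\neq0$. Define the polynomials
\[
\Pi(s)=\prod_i(1+\tau_is)^l,\qquad E_k(s)=\Pi(s)\Big(1-\sum_ik_i(1+\tau_is)^{-l}\Big),\qquad P_\ep(s)=\ep^NP(s/\ep),
\]
with $P_0(s)=s^N$. The remainder of $E_k$ modulo $P_\ep$ is affine in $k$ and polynomial in $\ep$. At $\ep=0$ it vanishes for $k=k^*$, and its linear part is surjective because $m\geq N$. Hence there is a smooth curve $k(\ep)$, with $k(0)=k^*$, such that $E_{k(\ep)}=P_\ep H_\ep$. The polynomial $H_\ep$ depends smoothly on $\ep$ and has a constant leading coefficient, and $H_0$ is stable.

Consider \eqref{eq:signed} with the parameters $k_i(\ep)$, $\gamma_i$ and the time constants $\ep\tau_i$. By partial fractions, the polynomials $\Pi_i^r=\Pi/(1+\tau_is)^r$ form a basis of the polynomials of degree less than $ml$. The substitution $z_i^r=\Pi_i^r(\ep D)x$ therefore makes the system equivalent to the scalar equation
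\[
P_\ep(\ep D)H_\ep(\ep D)x=\mathcal N:=\sum_i\frac{k_i(\ep)}{\gamma_i}\big(e^{\gamma_iz_i^l}-1-\gamma_iz_i^l\big).
\]
Since $P_0$ and $H_0$ are coprime, the polynomials $s^rH_\ep$ ($r<N$) and $s^rP_\ep$ ($r<ml-N$) form another basis, for all small $\ep$ including $\ep=0$. We use the coordinates $Y,DY,\ldots,D^{N-1}Y$ and $v$, where
\[
Y=\ep^{-N}H_\ep(\ep D)x,\qquad v_r=\ep^{-N-1}(\ep D)^rP_\ep(\ep D)x,\quad0\leq r<ml-N.
\]
Expand $\Pi_i^l$ in this basis. Evaluation at $s=0$ shows that the coefficient of $H_\ep$ is $1/H_0(0)+O(\ep)$. On bounded sets of the new coordinates, we obtain
\[
z_i^l=\ep^N\big(Y/H_0(0)+O(\ep)\big),\qquad\mathcal N=\ep^{2N}\big(qY^2+O(\ep)\big),\qquad q=\frac{\sum_ik_i^*\gamma_i}{2H_0(0)^2}\neq0.
\]
The equations of motion and the output are thus
\[
P(D)Y=qY^2+O(\ep),\qquad H_\ep(\ep D)v_0=O(\ep^{N-1}),\qquad\ep^{-N}H_0(0)\,y=Y+O(\ep).
\]
Since $N\geq2$, the variable $v$ is slaved (or absent). In the limit $qY$ solves the equation of Lemma \ref{lem:scalar}. Lemmas \ref{lem:transfer} and \ref{lem:avg} show that the target is realized for small $\ep$. For such $\ep$ we also have $l\ep\tau_i<\bar\tau$, and $k_i(\ep)$ has the sign of $k_i^*$.

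Finally, multiply all the variables $z_i^r$ by $\ep^{-l}$. This replaces $\gamma_i$ by $\ep^l\gamma_i$. Since $\ep^l\gamma_i(\ep\tau_i)^{-l}=\gamma_i\tau_i^{-l}$, the sign constraint holds.
\end{proof}

\subsection{Constructing the Rhythm}\label{sec:rhythm}

In this subsection we prove Lemma \ref{lem:rhythm}. Put $G_i(s)=(1+\hat\tau_is)^{-l}$. For $J=0$, the origin is an equilibrium of \eqref{eq:pace}. Its eigenvalues in the closed right half-plane are the zeros of
\[
\Delta(s)=s+\sum_i\hat k_iG_i(s).
\]
Suppose that $\pm\ii\omega$, with $\omega>0$, are simple zeros, and that all other eigenvalues have negative real part. Write $G_i=G_i(\ii\omega)$, define the real linear functional $\cR(\zeta)=\re\big(\zeta/\Delta'(\ii\omega)\big)$ on $\mathbb C$, and put
\begin{align*}
E&=\sum_i\hat k_i\hat\gamma_iG_i,\qquad q=\sum_i\hat k_i\hat\gamma_i|G_i|^2>0,\qquad u_2=-\frac{\sum_i\hat k_i\hat\gamma_iG_i^2}{2\Delta(2\ii\omega)},\\
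\Xi&=\sum_i\Big(\hat k_i\hat\gamma_i\,\bar G_i\,G_i(2\ii\omega)\,u_2+\tfrac12\hat k_i\hat\gamma_i^2G_i|G_i|^2\Big).
\end{align*}
If $\cR(E)\neq0$, we also put
\begin{equation}\label{eq:coeff}
u_0=-\frac{\cR(\Xi)}{\cR(E)},\qquad J_2=q+\Delta(0)u_0,\qquad\varkappa=\frac{\cR((\ii\omega)^{-l})}{\cR(E)}.
\end{equation}

\emph{Step 1: choice of parameters.} We show that this spectral condition can be met together with
\begin{equation}\label{eq:signs}
\cR(E)<0,\qquad J_2>0,\qquad u_0\varkappa<0.
\end{equation}
Begin with $\hat k_2=0$ and $\hat\tau_1=\hat\gamma_1=1$. The zeros of $\Delta$ are those of $s(1+s)^l+\hat k_1$, which is stable for small $\hat k_1>0$. A zero $\ii\omega$, $\omega>0$, occurs exactly when
\[
l\arctan\omega\in\pi/2+2\pi\mathbb Z\qquad\text{and}\qquad\hat k_1=\omega(1+\omega^2)^{l/2}.
\]
Because $l\geq2$, the first condition has solutions, the smallest being $\omega=\tan(\pi/(2l))$. The expression for $\hat k_1$ increases with $\omega$. At the corresponding $\hat k_1$, all zeros other than $\pm\ii\omega$ therefore still have negative real part. Moreover $E=\hat k_1G_1=-\ii\omega$, and
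\[
\Delta'(\ii\omega)=1+\frac{\ii l\omega}{1+\ii\omega}
\]
has positive real and imaginary parts. Hence the zeros $\pm\ii\omega$ are simple, $\cR(1)>0$ and $\cR(\ii)>0$. It follows that $\cR(E)<0$ and $\varkappa\neq0$. The pair crosses the axis transversally as $\hat k_1$ varies, with speed $-\cR(G_1)>0$.

Now take $\hat k_2=\beta/\hat\gamma_2^2$, with $\beta>0$ and $\hat\tau_2>0$ fixed, and let $\hat\gamma_2\to\infty$. By the implicit function theorem we can adjust $\hat k_1$ so that the spectral condition persists. Since $\hat k_2\to0$ and $\hat k_2\hat\gamma_2\to0$, the quantities $\omega,\cR,E,q,\varkappa$ and $\Delta(0)$ converge to their previous values. The limit of $\Xi$ is its previous value plus $\frac12\beta G_2|G_2|^2$. The limit of $\cR(G_2)$ is positive if $\hat\tau_2$ is small, and negative if $\hat\tau_2=1$. We can therefore make $u_0$ as close as we like to any prescribed real number. We choose it small and with the opposite sign to $\varkappa$. This gives \eqref{eq:signs}, and we now fix all parameters other than $J$.

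\emph{Step 2: the periodic orbit.} The equilibrium is $u=J/\Delta(0)+O(J^2)$. As $J$ increases through zero, the critical pair crosses the axis with speed $-\cR(E)/\Delta(0)>0$. In this situation the Hopf theorem \cite{HKW} gives a smooth branch of periodic orbits, parametrized by their amplitude $A$, along which $J$ and the frequency have zero derivative at $A=0$. The orbits are hyperbolic and stable for small $A>0$ if the coefficient of $A^2$ in $J$ is positive.

We compute the expansion by harmonic balance, as in \cite{MC}. Write $u(t)=U(\Omega t)$, where $U(\vartheta)$ is $2\pi$-periodic and its coefficient of $e^{\ii\vartheta}$ is $A$. The equation is
\[
\cF(U,\Omega):=\Omega\,\partial_\vartheta U+\sum_iF_i\big(G_i(\Omega\partial_\vartheta)U\big)=J.
\]
We claim that
\begin{equation}\label{eq:hopf}
U=2A\cos\vartheta+A^2\big(u_0+2\re(u_2e^{2\ii\vartheta})\big)+O(A^3),\qquad J=J_2A^2+O(A^3).
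\end{equation}
To see this, regard $u_0,u_2,J_2$ as unknowns, and write $\Omega=\omega+\Omega_2A^2+O(A^3)$. At order $A^2$, the second harmonic gives the above formula for $u_2$, and the mean gives $\Delta(0)u_0+q=J_2$. At order $A^3$, the first harmonic gives $\ii\Omega_2\Delta'(\ii\omega)+Eu_0+\Xi=0$. Applying $\cR$ removes the first term and yields \eqref{eq:coeff}. Since $J_2>0$, the orbit is hyperbolic and stable for small $A>0$.

\emph{Step 3: the functions $\Psi_r$.} Fix such an $A$. Choose tubular coordinates $(\vartheta,v')$, depending smoothly on $\delta$, in which the periodic orbit of $B_\delta$ is $\{v'=0\}$. Let $h$ be smooth with zero time average on the orbit. Divide both $B_\delta$ and $h$ by the positive function $B_\delta\cdot\nabla\vartheta$, and call the results $\tilde B$ and $\tilde h$. The equation $B_\delta\cdot\nabla\Psi=h$ becomes $\tilde B\cdot\nabla\Psi=\tilde h$. It is solved by
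\[
\Psi(\vartheta,v')=\int_0^\vartheta\tilde h(s,0)ds-\int_0^\infty\big(\tilde h(\vartheta+s,v'(s))-\tilde h(\vartheta+s,0)\big)ds,
\]
where $(\vartheta+s,v'(s))$ is the trajectory of $\tilde B$ from $(\vartheta,v')$. The first term is periodic because $h$ has zero mean. Since $v'=0$ is an exponentially stable solution for every $\vartheta$ and $\delta$, the variational equations show that $v'(s)$ and all its derivatives in $(\vartheta,v',\delta)$ decay exponentially. Hence $\Psi$ is smooth. Subtracting its mean and iterating, starting from $\Psi_0$, proves part (i).

\emph{Step 4: the sign change.} Put $\delta=0$. Along a solution of $\dot v=B(v)+p(t)e_u$ near the orbit,
\begin{equation}\label{eq:response}
u-\bar u_0=D\Psi_1+\Gamma p.
\end{equation}
Let $h$ be smooth and $2\pi$-periodic, let $\nu\in\R$, and let $\ep$ be small. The signal $(U+\ep h)((\Omega+\ep\nu)t)$, together with the periodic responses of the chains, is such a solution, with $p=\cF(U+\ep h,\Omega+\ep\nu)-J$. Average \eqref{eq:response} over its period, divide by $\ep$, and let $\ep\to0$. Regarding $\Gamma$ on the orbit as a function of $\vartheta=\Omega t$, we obtain
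\begin{equation}\label{eq:adjoint}
\big\langle\Gamma\,d\cF(h,\nu)\big\rangle=\langle h\rangle,
\end{equation}
where $d\cF$ is the differential at $(U,\Omega)$.

We now let $A\to0$. Write $\|\cdot\|$ for the $L^2$ norm in $\vartheta$, and define the real linear functional $\mathcal S_A(\zeta)=2A\langle\Gamma\re(\zeta e^{\ii\vartheta})\rangle$. We make four choices in \eqref{eq:adjoint}.
\begin{itemize}
\item For $(h,\nu)=(\partial_AU,\partial_A\Omega)$ we have $d\cF=\partial_AJ$. By \eqref{eq:hopf}, $\langle\Gamma\rangle\to u_0/J_2$.
\item For $(h,\nu)=(1,0)$ we have $d\cF=\Delta(0)+2A\re(Ee^{\ii\vartheta})+O(A^2)$. Hence
\[
\mathcal S_A(E)=1-\Delta(0)\langle\Gamma\rangle+O(A^2\|\Gamma\|).
\]
\item For $(h,\nu)=(0,1)$ we have $d\cF=2A\re(\ii\Delta'(\ii\omega)e^{\ii\vartheta})+O(A^2)$. Hence
\[
\mathcal S_A(\ii\Delta'(\ii\omega))=O(A^2\|\Gamma\|).
\]
\item Let $\Gamma^\perp$ be the part of $\Gamma$ in the harmonics $e^{\ii j\vartheta}$ with $|j|\geq2$. On these harmonics $|\Delta(\ii j\Omega)|$ is bounded below. For $h=\Delta(\Omega\partial_\vartheta)^{-1}\Gamma^\perp$ and $\nu=0$, we have $\langle h\rangle=0$ and $\|d\cF-\Gamma^\perp\|=O(A\|\Gamma^\perp\|)$. Hence $\|\Gamma^\perp\|=O(A\|\Gamma\|)$.
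\end{itemize}
Since $\cR(E)\neq0$, the numbers $E$ and $\ii\Delta'(\ii\omega)$ form a real basis of $\mathbb C$. The first harmonic of $\Gamma$ is therefore $O(A^{-1}+A\|\Gamma\|)$. Adding the bounds on all the harmonics gives $\|\Gamma\|=O(A^{-1})$.

It follows that $\mathcal S_A(E)\to1-\Delta(0)u_0/J_2=q/J_2$ and $\mathcal S_A(\ii\Delta'(\ii\omega))\to0$. In other words, $\mathcal S_A\to q\,\cR/(J_2\cR(E))$. On the orbit, $\Psi_l$ is the zero-mean $l$-fold primitive of $u-\bar u_0$, so
\[
\Psi_l=2A\re\big((\ii\omega)^{-l}e^{\ii\vartheta}\big)+O(A^2).
\]
For each fixed $\rho$ we conclude that
\begin{equation}\label{eq:climit}
c(\rho)=\langle\Gamma\rangle+\rho\,\mathcal S_A\big((\ii\omega)^{-l}\big)+O(A)\longrightarrow\frac{u_0+q\varkappa\rho}{J_2}.
\end{equation}
By \eqref{eq:signs}, the limit is nonzero at $\rho=0$ and changes sign on $(0,\infty)$. Part (ii) therefore holds for small $A$. \qed

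\begin{remark}
For $l=2$ the first pacemaker type already suffices. With $\hat k_2=0$ one finds $\omega=1$, $\hat k_1=2$, $\Delta'(\ii)=2+\ii$, $q=1/2$ and $\Xi=-(1+7\ii)/48$. Thus $u_0=-3/16$, $J_2=1/8$ and $\varkappa=2$, and the limit in \eqref{eq:climit} is $8\rho-3/2$.
\end{remark}

\subsection{Slow Synapses on the Rhythm}\label{sec:slow}

\begin{proof}[Proof of Lemma \ref{lem:exp} for $l\geq2$]
Fix the pacemaker of Lemma \ref{lem:rhythm}. Apply Lemma \ref{lem:signed} with
\[
R_+=\{\rho>0:c(\rho)<0\},\qquad R_-=\{\rho>0:c(\rho)>0\}.
\]
For the resulting parameters $(k_i,\gamma_i,\tau_i)$, define
\begin{equation}\label{eq:weights}
a_i=-\frac{k_i}{\gamma_i\,c(\gamma_i\tau_i^{-l})}>0,\qquad\mu=-\frac1{c(0)}\sum_i\frac{k_i}{\gamma_i}.
\end{equation}
We speed up the pacemaker and attach the slow chains to its $u$ component:
\begin{equation}\label{eq:coupled}
\begin{aligned}
&\ep\dot v=B_\ep(v)+\ep^lp\,e_u,\qquad p=\mu-\sum_ia_i\exp\big(\gamma_i\ep^{-l}(z_i^l-\bar u_\ep)\big),\\
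&\tau_i\dot z_i^r=z_i^{r-1}-z_i^r,\qquad z_i^0=u.
\end{aligned}
\end{equation}
After division by $\ep$, the leak in the equation for $u$ is exactly $-u$. Hence \eqref{eq:coupled} has the form \eqref{eq:exp}, with all weights negative. The pacemaker chains have time constants $\ep\hat\tau_i$, so all mean delays are less than $\bar\tau$ for small $\ep$.

We take the functions $\Psi_j$ at $\delta=\ep$. Along \eqref{eq:coupled},
\begin{equation}\label{eq:dPsi}
\ep D\Psi_j=\Psi_{j-1}+\ep^lp\,\partial_u\Psi_j,\qquad1\leq j\leq l+1.
\end{equation}
Let $b_{rj}$ be the coefficient of $x^j$ in the power series of $(x/(1+x))^r$. Then $b_{rj}=0$ for $j<r$, $b_{rr}=1$, and $b_{r-1,j}-b_{rj}=b_{r,j+1}$. We remove the ripple from the slow chains by the change of variables
\begin{equation}\label{eq:ripple}
z_i^r=\bar u_\ep+\sum_{j=0}^lb_{rj}(\ep/\tau_i)^j\,\Psi_j(v)+\ep^l\xi_i^r,\qquad r\in\N_l.
\end{equation}
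This formula also holds for $r=0$, with $\xi_i^0=0$. For $r=l$ it reads $z_i^l-\bar u_\ep=\ep^l(\tau_i^{-l}\Psi_l+\xi_i^l)$, so that
\[
p=\mu-\sum_ia_i\,e^{\gamma_i\xi_i^l}\,e^{\gamma_i\tau_i^{-l}\Psi_l(v)}.
\]
Differentiate \eqref{eq:ripple} using \eqref{eq:dPsi}. By the recurrence for $b_{rj}$, the terms in $\Psi_0,\ldots,\Psi_{l-1}$ cancel. For bounded $\xi$, what remains is
\begin{equation}\label{eq:xi}
\tau_i\dot\xi_i^r=\xi_i^{r-1}-\xi_i^r+\mathbf 1\{r=1\}\,\Gamma p+b_{r,l+1}\tau_i^{-l}\Psi_l+O(\ep).
\end{equation}
In \eqref{eq:xi} we may evaluate $\Gamma$ and $\Psi_l$ at $\delta=0$, at the cost of a further $O(\ep)$.

Let $V$ be a small closed tubular neighborhood of the periodic orbit, lying in its basin, on whose boundary $B$ points strictly inward. While $\xi$ is bounded, $\ep\dot v=B(v)+O(\ep)$. Hence $v$ lies in the interior of $V$ at positive times. The time averages of a continuous function under the flow of $B$ converge, uniformly on $V$, to its average over the orbit. Compare $v$ with this flow on consecutive intervals of length $\ep T_0$, and let first $\ep\to0$ and then $T_0\to\infty$. This gives \eqref{eq:equi}, where $\varpi$ is the invariant probability measure on the orbit.

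We have $\langle\Psi_l\rangle=0$, and by \eqref{eq:weights},
\[
\langle\Gamma p\rangle=c(0)\mu-\sum_ia_i\,c(\gamma_i\tau_i^{-l})\,e^{\gamma_i\xi_i^l}=y(\xi).
\]
The average of \eqref{eq:xi} is therefore exactly the signed system \eqref{eq:signed}. By Lemma \ref{lem:avg}, $\xi$ converges to its solution $\bar\xi$, and $\int_0^t(\Gamma p-y(\bar\xi))ds\to0$.

It remains to compare the outputs. Iterating \eqref{eq:dPsi} gives
\[
\ep^{-l}(u-\bar u_\ep)=\Gamma p-\sum_{j=1}^lD^j\big(\ep^jp\,\partial_u\Psi_{j+1}\big)+D^{l+1}\big(\ep\Psi_{l+1}\big).
\]
Thus \eqref{eq:weak} holds for the outputs $\ep^{-l}(u-\bar u_\ep)$ and $y(\bar\xi)$. By Lemma \ref{lem:transfer}, the system \eqref{eq:coupled} realizes the target for small $\ep$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exp} for $l=1$]
Apply Lemma \ref{lem:signed} with $R_\pm=(0,\infty)$. Drive the chains by a new variable $u$, where
\[
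\dot u=-u+\ep^{-1}\big(y(z)-u\big).
\]
The difference $u-y(z)$ is slaved, and \eqref{eq:obs} gives \eqref{eq:weak}. The target is therefore realized through a spectrogram of $u$, for some $\ep>0$ that we now fix. Next replace the $u$ inside the bracket by $(e^{\delta z_0}-1)/\delta$, where $\delta\dot z_0=u-z_0$. As $\delta\to0$ the difference $z_0-u$ is slaved, and the previous system is recovered. For small $\delta$ we obtain a system of the form \eqref{eq:exp} that realizes the target.
\end{proof}

\subsection{The Convergent Cases and the Equilibrium}\label{sec:conv}

Solutions of \eqref{eq:MF} are bounded in forward time, because the equation is a stable linear system with a bounded forcing. The equilibria are the points with all $z_i^r=u$ and $u=I+\sum_iw_iS_i(u)$. There are finitely many, by analyticity. If all $w_i<0$, the right-hand side is decreasing, so there is exactly one, which we call $u_*$.

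\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Let $l=1$ and all $w_i<0$. Translate the equilibrium to the origin, and put $h_i(z)=|w_i|(S_i(u_*+z)-S_i(u_*))$. We use a Lyapunov function of the classical Lur'e type,
\[
\mathcal V=\frac{u^2}2+\sum_i\tau_i\int_0^{z_i}h_i(z)dz,\qquad\dot{\mathcal V}=-u^2-\sum_iz_ih_i(z_i).
\]
It is positive definite and proper, and its derivative is negative definite. The equilibrium is thus globally asymptotically stable.

If all $w_i>0$, the Jacobian of \eqref{eq:MF} is everywhere irreducible, with nonnegative off-diagonal entries. For such systems, Hirsch \cite{Hirsch} proved that almost every point with a bounded forward orbit has an $\omega$-limit set consisting of equilibria. The equilibria are isolated, so these solutions converge.

In both cases every trap contains a convergent solution, along which any spectrogram converges. Take a target for which $K$ is an annulus around an attracting cycle, with $\sup_{t\leq T}|\varphi_t(x)-x|\geq3\eta$ for all $x\in K$. A convergent readout then contradicts \eqref{eq:pseudo} for large $p$.
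\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Uniqueness was shown above. For $l=2$, the eigenvalues in the closed right half-plane are, with multiplicity, the zeros of
\[
\Delta(s)=a+s+\sum_ik_i(1+\tau_is)^{-2},\qquad a=1,\quad k_i=|w_i|S_i'(u_*)>0.
\]
None of them is real. For small $\delta>0$, the function $\Delta(s-\delta)$ has the same form, with different positive constants. It thus suffices to show that a function of this form without imaginary zeros has at most two zeros in the right half-plane.

Suppose that it has $Z$ such zeros. By the argument principle, $\arg\Delta(\ii\omega)$ goes from $0$ to $\pi/2-\pi Z$ as $\omega$ goes from $0$ to $\infty$. On the other hand,
\[
\operatorname{Im}\Delta(\ii\omega)=\omega\bigg(1-\sum_i\frac{2k_i\tau_i}{(1+\tau_i^2\omega^2)^2}\bigg)
\]
has at most one positive zero. The argument cannot pass through both $-\pi$ and $-2\pi$, and so $Z\leq2$.
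\end{proof}

\subsection{Controlling the Finite Network}\label{sec:finite}

We finish by proving Theorem \ref{thm:finite}. Subtract the stationary process, by writing
\[
U^k=u^k-\tilde u^k,\qquad Z_i^{kr}=z_i^{jkr}-\tilde z_i^{jkr}.
\]
The variable $Z_i^{kr}$ does not depend on $j$, since it solves the noiseless chain equation driven by $U^k$, from an initial value that does not depend on $j$. The vectors $\xi^j=(U^j,(Z_i^{jr}))\in\R^{1+ml}$ all start at $\xi$. Using \eqref{eq:split}, they solve
\begin{equation}\label{eq:rode}
\dot\xi^j=\mathsf M\xi^j+(I+\mathcal I^j)e_u,\qquad\mathcal I^j=\sum_iw_i\sum_k\sA_i^{jk}f\big(Z_i^{kl}+\zeta_i^k+\zeta_i^{jk}\big),
\end{equation}
where $\mathsf M$ is the stable matrix of \eqref{eq:MF} with $I$ and the weights set to zero.

Let $f_i(x)=\mathbb E[f(x+\zeta^{jk}_{i,t})]$, so that $S_i(x)=\mathbb E[f_i(x+\zeta^k_{i,t})]$. Both functions are Lipschitz, and increase from $0$ to $1$. Define the stationary processes
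\begin{align*}
\cE_i(t)&=\sup_{x\in\R^n}\frac1n\sum_j\bigg|\sum_k\sA_i^{jk}\big(f(x^k+\zeta^{jk}_{i,t})-f_i(x^k)\big)\bigg|,\\
\cE_i'(t)&=\sup_{x\in\R}\bigg|\frac1n\sum_{j,k}\sA_i^{jk}\big(f_i(x+\zeta^k_{i,t})-S_i(x)\big)\bigg|,\\
\cE(t)&=\bigg|\frac1n\sum_j\tilde u^j_t\bigg|+\sum_i\big(\cE_i(t)+\cE_i'(t)\big).
\end{align*}
Because of the suprema, these bound the errors at arguments that themselves depend on the noise.

\begin{lemma}\label{lem:conc}
For each $\delta\in(0,1)$ there exist $\kappa\in(0,\delta]$ and $c_\delta,C_\delta>0$ such that, under Hypothesis \ref{hyp:graph},
\[
\mathbb E\big[(\cE(t)-(6m+1)\delta)_+\big]\leq C_\delta e^{-2c_\delta n}\qquad\text{for all }t.
\]
\end{lemma}

\begin{proof}
Let $M=\lceil1/\delta\rceil$. Divide $[-\infty,\infty]$ into $M$ intervals, on each of which $f_i$ increases by $1/M$. In the definition of $\cE_i$, write the $j$th absolute value as a maximum over a sign $s_j$. In row $j$, replace $x^k$ by the upper endpoint of its interval if $s_j=1$, and by the lower endpoint otherwise. By monotonicity, $\cE_i$ is at most $2\delta$ plus the largest of the resulting $(2M)^n$ sums.

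Each of these sums has independent centered terms. Their ranges have lengths at most $\sA_i^{jk}/n$, and $\sum_{j,k}(\sA_i^{jk}/n)^2\leq2\kappa/n$. By Hoeffding's inequality,
\[
\mathbb P(\cE_i(t)>3\delta)\leq(2M)^ne^{-\delta^2n/\kappa}\leq e^{-n}
\]
if $\kappa$ is small enough. For $\cE_i'$ we use the corresponding grid for $S_i$, the independence of $(\zeta_{i,t}^k)_k$, and the bound on the column sums. This gives $\mathbb P(\cE_i'(t)>3\delta)\leq2(M+1)e^{-2\delta^2n/9}$.

Both $\cE_i$ and $\cE_i'$ are bounded by $2$. The remaining term of $\cE$ is the absolute value of a centered Gaussian variable with variance $\sigma_0^2/(2n)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $\delta$ be small, and take $\kappa$ from Lemma \ref{lem:conc}. The constants $C_1,c_1$ below may change from line to line, but do not depend on $\delta$ or $n$. Let $T_n=(e^{c_\delta n}+1)T+\Lambda$. By Markov's inequality, with probability at least $1-C_\delta'e^{-c_\delta n}$,
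\[
\int_0^{T_n}(\cE(t)-(6m+1)\delta)_+dt\leq\delta.
\]
We work on this event. The integral of $\cE$ over any subinterval of $[0,T_n]$ of length at most one is then at most $C_1\delta$.

Write $\bar\xi$, $\bar Z_i^l$ and $\bar{\mathcal I}$ for averages over the neurons, and put $\mathcal D=n^{-1}\sum_j|\xi^j-\bar\xi|$. Apply Hypothesis \ref{hyp:graph}(ii) to the vector $(f_i(Z_i^{kl}+\zeta_i^k))_k\in[0,1]^n$. Together with the definition of $\cE_i$, this gives
\[
\frac1n\sum_j|\mathcal I^j-\bar{\mathcal I}|\leq C_1(\kappa+\cE).
\]
Since $\mathsf M$ is stable and $\mathcal D(0)=0$, it follows from \eqref{eq:rode} that
\[
\mathcal D(t)\leq C_1\int_0^te^{-c_1(t-s)}(\kappa+\cE(s))ds\leq C_1\delta,\qquad t\leq T_n.
\]
Hypothesis \ref{hyp:graph}(i) and the definitions of $\cE_i$ and $\cE_i'$ also give
\[
\Big|\bar{\mathcal I}-\sum_iw_iS_i(\bar Z_i^l)\Big|\leq C_1(\kappa+\cE+\mathcal D).
\]
Thus $\bar\xi$ solves \eqref{eq:MF} up to an error whose $L^1$ norm on unit intervals is at most $C_1\delta$. The vector field \eqref{eq:MF} is globally Lipschitz. Writing $\psi_t$ for its flow, Gronwall's inequality gives
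\[
\big|\bar\xi(pT+t)-\psi_t\bar\xi(pT)\big|\leq C_1\delta,\qquad0\leq t\leq T+\Lambda,\quad0\leq p\leq e^{c_\delta n}.
\]
For small $\delta$, the closed $C_1\delta$-neighborhood of $\psi_T(L)$ is contained in $L$. By induction $\bar\xi(pT)\in L$ for all these $p$, and we set $x_p=\pi\bar\xi(pT)$.

Finally, $n^{-1}\sum_ju^j_t$ differs from the first component of $\bar\xi(t)$ by at most $\cE(t)$. Hence $\sx^n(pT+t)$ is within $C_1\delta$ of $\sx(\psi_t\bar\xi(pT))$ for $0\leq t\leq T$. The inequality \eqref{eq:real} is strict, so the theorem follows on fixing $\delta$ small enough.
\end{proof}

\end{document}
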